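# A Short Proof of Gross Substitutability in the Competitive Spectrum Market

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie, Armbruster, and Ye [1] studied a spectrum market in which cross-talk is weak and diagonal-plus-rank-one, and all users of a channel see the same noise. Their main theorem says that this market has weak gross substitutability (WGS), so that tâtonnement converges. We give a short proof of WGS under the same conditions. It subtracts the optimality conditions at two price vectors and examines one extremal user. Nothing is differentiated and no matrix is inverted. The resulting inequality also gives convergence to the unique competitive equilibrium for every continuous sign-preserving price rule in continuous time, and in discrete time under an explicit step-size bound. The convergence statement in [1] omits continuity and the step-size bound, and we show that it is false if either is dropped.**

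***Index Terms*—Dynamic spectrum management, competitive equilibrium, gross substitutability, tâtonnement, maximum principle**

## I. Introduction

Users who share a radio band or a cable bundle interfere with one another. In the market model of Ye [2], a manager charges for power on each channel, and each user spends a fixed budget to maximize her data rate. A competitive equilibrium (CE) is reached when the demand on every channel matches its spectral mask. [2] proved that a CE exists, and [3] studied the choice of budgets.

A natural way to seek a CE is tâtonnement, which raises the price of an overdemanded channel and lowers that of an underdemanded one. The main theorem of [1] (Theorem 4; we use the numbering of the preprint) justifies this under weak interference, low-rank cross-talk, and equal noise. It asserts weak gross substitutability (WGS): raising one price never lowers the demand for another channel. Convergence is then inferred from [4] and [5].

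The proof in [1], the only earlier one known to us, fixes an active set, solves for the demand with pseudoinverses, and differentiates. Determining the sign of the derivative takes three further lemmas, which use the Sherman–Morrison formula, a spectral-radius estimate, and two Neumann series. One of these lemmas needs an additional hypothesis (see Section V).

We replace that argument with a direct comparison of two price vectors. It has two steps, each resting on a lemma with a proof of a few lines, and it proves WGS under the conditions of [1]. The comparison is quantitative and yields a contraction, so no stability theorem has to be cited. We obtain convergence for all continuous sign-preserving rules, subject in discrete time to a step-size bound. Here our statement is narrower than the one printed in [1], which allows arbitrary sign-preserving rules. That unrestricted statement already fails with one user and one channel.

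Several ingredients are borrowed. The revenue variables and the form of the optimality conditions come from [1]. Lemma 3 is a strict version, for the matrices considered here, of the complete maximum principle of potential theory; see [6] and [7, Theorem 2.1]. Lemma 4 is a diagonal-dominance estimate akin to the positivity-of-mass principle of the same theory. Order arguments of this general kind are familiar for gross substitutes [8]. The use of a maximum norm as a Lyapunov function goes back to Arrow, Block, and Hurwicz [4], and discrete tâtonnement with controlled steps is analyzed in [5], [9]. Our contribution is inequality (4) below and its direct proof. The only outside results we use are the optimality conditions for concave maximization, the fixed-point theorems of Brouwer and Banach, and Peano's existence theorem.

Section II sets up the model. Sections III and IV state the comparison and convergence theorems, Section V gives counterexamples to stronger statements, and Section VI concludes. The appendix contains the proofs.

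Vectors and matrices are bold, and inequalities between them hold entry by entry. We write $[\boldsymbol v]_i$ or $v_i$ for the $i$th entry of $\boldsymbol v$, and $\mathbf 1$ for the all-ones vector.

## II. Problem Formulation

There are $n$ users with budgets $w_i>0$ and $m$ channels with masks $c_j>0$. Given prices $\boldsymbol p>0$ and the powers of the other users, user $i$ chooses powers $x_{ij}\ge0$ with $\sum_jp_jx_{ij}\le w_i$ to maximize

$$
\sum_{j=1}^m\log\left(1+\frac{x_{ij}}{\sigma_{ij}+\sum_{k\ne i}a^j_{ik}x_{kj}}\right). \tag{1}
$$

The numbers $\sigma_{ij}>0$ are noise levels and the $a^j_{ik}\ge0$ are cross-talk coefficients. Let $\boldsymbol A_j$ be the $n\times n$ matrix with unit diagonal and off-diagonal entries $a^j_{ik}$.

A *demand* at $\boldsymbol p$ is a power allocation in which every user's choice is optimal. Each user maximizes a strictly concave function over a fixed compact convex set, so her best reply is unique and continuous in the other users' powers. By Brouwer's theorem, a demand exists at every $\boldsymbol p>0$.

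Put $r_{ij}:=p_jx_{ij}$ and $\boldsymbol r_j:=[r_{1j},\dots,r_{nj}]^\top$. The marginal utility to user $i$ of money spent on channel $j$ is $1/([\boldsymbol A_j\boldsymbol r_j]_i+\sigma_{ij}p_j)$. Her choice is optimal exactly when she spends her whole budget, and only on channels where this quantity is largest. Thus the demands correspond to the $r_{ij}\ge0$ for which there are *water levels* $\nu_i$ with

$$
\sum_jr_{ij}=w_i,\qquad [\boldsymbol A_j\boldsymbol r_j]_i+\sigma_{ij}p_j\ge\nu_i\quad\text{with equality if } r_{ij}>0, \tag{2}
$$

for all $i$ and $j$. The revenue and excess revenue of channel $j$ are

$$
R_j(\boldsymbol p):=\mathbf 1^\top\boldsymbol r_j,\qquad y_j(\boldsymbol p):=R_j(\boldsymbol p)-c_jp_j=p_j\Big(\sum_ix_{ij}-c_j\Big). \tag{3}
$$

Theorem 1 shows that, under its conditions, these depend only on $\boldsymbol p$. A CE is a price vector with $\boldsymbol y(\boldsymbol p)=\mathbf 0$, together with its demand.

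## III. WGS as a Comparison Inequality

*Theorem 1:* Suppose that every channel $j$ satisfies

1. weak interference: $\sum_{k\ne i}a^j_{ik}<1$ and $\sum_{k\ne i}a^j_{ki}<1$ for all $i$;
2. low rank: $\boldsymbol A_j=\boldsymbol D_j+\boldsymbol a_j\boldsymbol b_j^\top$, where $\boldsymbol D_j$ is diagonal and $\boldsymbol D_j,\boldsymbol a_j,\boldsymbol b_j\ge0$; and
3. equal noise: $\sigma_{ij}=\sigma_j$ for all $i$.

Then the demand at each $\boldsymbol p>0$ is unique. For any $\boldsymbol p,\boldsymbol p'>0$, with $\Delta_l:=\sigma_l(p'_l-p_l)$,

$$
n\min_l\Delta_l\ \le\ R_j(\boldsymbol p')-R_j(\boldsymbol p)+n\Delta_j\ \le\ n\max_l\Delta_l\qquad\forall j. \tag{4}
$$

In particular, WGS holds: $y_j$ is nondecreasing in $p_l$ for all $l\ne j$.

The last assertion is immediate from (4). If $\boldsymbol p'\ge\boldsymbol p$ and $p'_j=p_j$, then $\Delta_j=\min_l\Delta_l=0$, so $y_j(\boldsymbol p')\ge y_j(\boldsymbol p)$. Hence $\partial_ly_j\ge0$ wherever this derivative exists, even one-sidedly, which is the form of WGS used in [1].

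Conditions 1–3 are those of [1], except that we do not need $\boldsymbol a_j$ and $\boldsymbol b_j$ to lie in the range of $\boldsymbol D_j$. Inequality (4) also shows that $\boldsymbol y$ is Lipschitz continuous.

## IV. Convergence of Tâtonnement Processes

A *price rule* is a continuous map $\boldsymbol F$ from positive price vectors to $\mathbb R^m$ such that $\operatorname{sign}F_j(\boldsymbol p)=\operatorname{sign}y_j(\boldsymbol p)$ for all $j$. For continuous sign-preserving functions $f_j$, this covers both the excess-revenue rule $f_j(y_j(\boldsymbol p))$ and the excess-demand rule $f_j(y_j(\boldsymbol p)/p_j)$.

*Theorem 2:* Under the conditions of Theorem 1 there is exactly one CE, with prices $\boldsymbol p^*>0$. Let $\boldsymbol F$ be a price rule and let $\boldsymbol p^0>0$.

1. The equation $d\boldsymbol p/dt=\boldsymbol F(\boldsymbol p)$ with $\boldsymbol p(0)=\boldsymbol p^0$ has a solution. Every solution stays positive, extends to all $t\ge0$, and converges to $\boldsymbol p^*$.
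2. Suppose also that
$$
|F_j(\boldsymbol p)|\le\frac{|y_j(\boldsymbol p)|}{c_j+n\sigma_j}\qquad\forall j,\ \forall\boldsymbol p>0. \tag{5}
$$
Then the iterates $\boldsymbol p^{t+1}=\boldsymbol p^t+\boldsymbol F(\boldsymbol p^t)$ stay positive and converge to $\boldsymbol p^*$.

In both cases $\boldsymbol y\to\mathbf 0$ and the power allocations converge to those of the CE.

The manager can check (5) without knowing the cross-talk coefficients or the budgets.

## V. Examples

The first two examples show why Theorem 2 restricts the price rule. Take $m=n=1$, $c_1=1$, and $w_1=3$. Conditions 1–3 hold, $y(p)=3-p$, and $p^*=3$. Start at $p=1$.

*Example 1 (large steps):* The rule $f(y)=2y$ is continuous and sign preserving, but its discrete iterates are $1,5,1,5,\dots$. Since $\sigma_1$ can be arbitrarily small, this also shows that the right side of (5) cannot be multiplied by any constant greater than $2$.

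*Example 2 (a discontinuous rule):* Let $f(y)=y-1$ for $y>1$, and $f(y)=y$ otherwise. This rule is sign preserving, but the continuous-time process is $p(t)=2-e^{-t}$, which does not tend to $p^*$.

*Example 3 (the matrix lemma of [1]):* Lemma 6 of [1] asserts that $\sum_j\boldsymbol A_j^{-1}$ has a nonnegative inverse whenever condition 2 holds with positive diagonals $\boldsymbol D_j$. However,

$$
\boldsymbol A_1=\boldsymbol A_2^\top=\begin{pmatrix}1&2\\0&1\end{pmatrix}\quad\text{gives}\quad\boldsymbol A_1^{-1}+\boldsymbol A_2^{-1}=\begin{pmatrix}2&-2\\-2&2\end{pmatrix},
$$

which is singular. The proof there bounds the quadratic form of a nonsymmetric matrix by its spectral radius. The lemma can be repaired by assuming weak interference, which makes the sum diagonally dominant. Our argument does not use it.

## VI. Conclusions

Under weak interference, low rank, and equal noise, WGS follows from subtracting two copies of the optimality conditions. The same inequality gives convergence for continuous price rules, with a step-size bound in discrete time. The low-rank condition enters only through Lemma 3, and the remark following that lemma gives another class of cross-talk matrices to which the proof applies.

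## Appendix

*Proof of Theorem 1:* Take any solutions $(\boldsymbol r,\boldsymbol\nu)$ and $(\boldsymbol r',\boldsymbol\nu')$ of (2) at $\boldsymbol p$ and $\boldsymbol p'$. Put $\delta_{ij}:=r'_{ij}-r_{ij}$, $\boldsymbol\delta_j:=\boldsymbol r'_j-\boldsymbol r_j$, and $\mu_i:=\nu'_i-\nu_i$. Note that $\delta_{ij}<0$ forces $r_{ij}>0$. Subtracting the two copies of (2) therefore gives

$$
r'_{ij}>0\ \Longrightarrow\ [\boldsymbol A_j\boldsymbol\delta_j]_i\le\mu_i-\Delta_j, \tag{6}
$$

$$
\delta_{ij}<0\ \Longrightarrow\ [\boldsymbol A_j\boldsymbol\delta_j]_i\ge\mu_i-\Delta_j. \tag{7}
$$

*Step 1: water levels.* We claim that

$$
\min_i\mu_i\ge\min_l\Delta_l. \tag{8}
$$

Let user $i$ minimize $\mu_i$. On the channels she uses at $\boldsymbol p'$, she spends $w_i$ at $\boldsymbol p'$ and at most $w_i$ at $\boldsymbol p$. So some channel $l$ has $r'_{il}>0$ and $\delta_{il}\ge0$. By (6), $[\boldsymbol A_l\boldsymbol\delta_l]_i\le v:=\mu_i-\Delta_l$.

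If $v<0$, Lemma 3 below gives a user $k$ with $\delta_{kl}<0$ and $[\boldsymbol A_l\boldsymbol\delta_l]_k<v\le\mu_k-\Delta_l$. This contradicts (7). Hence $\mu_i\ge\Delta_l$, which proves (8).

*Step 2: revenues.* Fix $j$ and let $s:=\Delta_j-\min_l\Delta_l\ge0$. By (7) and (8), $[\boldsymbol A_j\boldsymbol\delta_j]_k\ge-s$ whenever $\delta_{kj}<0$. Lemma 4 below gives $\mathbf 1^\top\boldsymbol\delta_j\ge-ns$, which is the left inequality of (4). Exchanging $\boldsymbol p$ and $\boldsymbol p'$ gives the right one.

*Uniqueness.* If $\boldsymbol p'=\boldsymbol p$, then (8), applied in both orders, gives $\boldsymbol\mu=\mathbf 0$. So (6) and (7) give $\delta_{ij}[\boldsymbol A_j\boldsymbol\delta_j]_i\le0$ for all $i,j$. For an $i$ that maximizes $|\delta_{ij}|$, this product is at least $(1-\sum_{k\ne i}a^j_{ik})\delta_{ij}^2$. Hence $\boldsymbol\delta_j=\mathbf 0$. ∎

*Proof of Theorem 2:* Define the norm $\|\boldsymbol p\|:=\max_j\sigma_j|p_j|$ and the map

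$$
T_j(\boldsymbol p):=p_j+\frac{y_j(\boldsymbol p)}{c_j+n\sigma_j}=\frac{R_j(\boldsymbol p)+n\sigma_jp_j}{c_j+n\sigma_j}.
$$

By (4), $\boldsymbol T$ is a contraction in this norm, with modulus $\gamma:=\max_jn\sigma_j/(c_j+n\sigma_j)<1$.

User 1 spends at least $w_1/m$ on some channel, so $\nu_1\ge w_1/m$ by (2). The entries of $\boldsymbol A_j$ are at most $1$, so (2) also gives $R_j(\boldsymbol p)+\sigma_jp_j\ge\nu_1$. Thus

$$
T_j(\boldsymbol p)\ge\epsilon_j:=\frac{w_1}{m(c_j+n\sigma_j)}\qquad\forall\boldsymbol p>0.
$$

By Banach's theorem on $\{\boldsymbol p\ge\boldsymbol\epsilon\}$, the map $\boldsymbol T$ has exactly one positive fixed point $\boldsymbol p^*$. Its fixed points are the zeros of $\boldsymbol y$, so there is exactly one CE.

Let $V(\boldsymbol p):=\|\boldsymbol p-\boldsymbol p^*\|$. Then

$$
\sigma_j|T_j(\boldsymbol p)-p_j^*|\le\gamma V(\boldsymbol p),\qquad\operatorname{sign}F_j(\boldsymbol p)=\operatorname{sign}(T_j(\boldsymbol p)-p_j). \tag{9}
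$$

Let $K$ be the compact set of all $\boldsymbol p$ with $V(\boldsymbol p)\le V(\boldsymbol p^0)$ and $p_j\ge\min\{p^0_j,\epsilon_j\}$ for every $j$. For $\eta>0$, put $K_\eta:=\{\boldsymbol p\in K:V(\boldsymbol p)\ge\eta\}$.

*Part 1.* Local solutions exist by Peano's theorem. Along any solution, $p_j$ increases whenever $p_j<\epsilon_j$, so the lower bounds defining $K$ persist.

Call $j$ *extreme* at $\boldsymbol p$ if $\sigma_j|p_j-p_j^*|=V(\boldsymbol p)$. If $\boldsymbol p\ne\boldsymbol p^*$ and $j$ is extreme, then (9) shows that $F_j(\boldsymbol p)$ is nonzero and has the sign of $p_j^*-p_j$. Now $V(\boldsymbol p(t))$ is the maximum of the finitely many differentiable functions $\pm\sigma_j(p_j(t)-p_j^*)$. Its right derivative is therefore

$$
-\min\{\sigma_j|F_j(\boldsymbol p)|: j\text{ is extreme at }\boldsymbol p\}\le0.
$$

This formula also holds at $\boldsymbol p^*$, where $\boldsymbol F=\mathbf 0$. So $V$ is nonincreasing, and the solution stays in $K$ and extends to all $t\ge0$.

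For each $j$, the points of $K_\eta$ at which $j$ is extreme form a compact set on which $F_j$ does not vanish. The right derivative is thus bounded above by a negative constant on $K_\eta$, and $V$ drops below $\eta$ in finite time. Since $\eta$ is arbitrary, $V\to0$.

*Part 2.* By (5) and (9),

$$
p_j+F_j(\boldsymbol p)=(1-\theta_j)p_j+\theta_jT_j(\boldsymbol p)\quad\text{for some }\theta_j\in(0,1],
$$

where we take $\theta_j=1$ if $y_j(\boldsymbol p)=0$. The new price is therefore at least $\min\{p_j,\epsilon_j\}$, and by (9),

$$
V(\boldsymbol p+\boldsymbol F(\boldsymbol p))\le\Big(1-(1-\gamma)\min_j\theta_j\Big)V(\boldsymbol p).
$$

So the iterates stay in $K$. The continuous function $V(\boldsymbol p)-V(\boldsymbol p+\boldsymbol F(\boldsymbol p))$ is positive on the compact set $K_\eta$, hence bounded away from zero there. Thus $V$ drops below $\eta$ after finitely many steps, and again $V\to0$.

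In both parts the revenues $r_{ij}$ are bounded, and each of their limit points satisfies (2) at $\boldsymbol p^*$. By uniqueness of the demand, the allocations converge to those of the CE, and $\boldsymbol y\to\mathbf 0$. ∎

It remains to prove the two lemmas used for Theorem 1. In both, $\boldsymbol A\ge0$ is an $n\times n$ matrix with unit diagonal and $\boldsymbol\delta\in\mathbb R^n$.

*Lemma 3:* Let $\boldsymbol A=\operatorname{diag}(\boldsymbol d)+\boldsymbol a\boldsymbol b^\top$ with $\boldsymbol d,\boldsymbol a,\boldsymbol b\ge0$, and let the off-diagonal entries in each row sum to less than $1$. If $\delta_i\ge0$ and $[\boldsymbol A\boldsymbol\delta]_i\le v<0$, then some $k$ has $\delta_k<0$ and $[\boldsymbol A\boldsymbol\delta]_k<v$.

*Proof:* Some $k\ne i$ has $\delta_k<v$, since otherwise $[\boldsymbol A\boldsymbol\delta]_i\ge v\sum_{k\ne i}A_{ik}>v$. Put $z:=\boldsymbol b^\top\boldsymbol\delta$. Then $a_iz\le d_i\delta_i+a_iz=[\boldsymbol A\boldsymbol\delta]_i\le v$, so $z<0$. As $a_ib_k=A_{ik}<1$, we get $z<a_ib_kz\le b_kv$. Hence

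$$
[\boldsymbol A\boldsymbol\delta]_k=d_k\delta_k+a_kz<(d_k+a_kb_k)v=v.
$$

The inequality is strict because $d_k+a_kb_k=1$, so $d_k$ and $a_k$ are not both zero. ∎

*Remark:* The conclusion also holds if $\boldsymbol A^{-1}$ exists and has nonpositive off-diagonal entries and positive row sums. Indeed, let $\boldsymbol u:=\boldsymbol A\boldsymbol\delta$. Every $k$ minimizing $u_k$ satisfies $\delta_k=[\boldsymbol A^{-1}\boldsymbol u]_k\le u_k[\boldsymbol A^{-1}\mathbf 1]_k<0$. So $i$ is not a minimizer, and $u_k<u_i\le v$. This property can therefore replace condition 2 in Theorems 1 and 2.

*Lemma 4:* Let the off-diagonal entries in each column of $\boldsymbol A$ sum to at most $1$, and let $s\ge0$. If $[\boldsymbol A\boldsymbol\delta]_k\ge-s$ whenever $\delta_k<0$, then $\mathbf 1^\top\boldsymbol\delta\ge-ns$.

*Proof:* Let $N:=\{k:\delta_k<0\}$ and $\tau_h:=\sum_{k\in N}A_{kh}$. Then $\tau_h\ge1$ for $h\in N$ and $\tau_h\le1$ for $h\notin N$. In either case $\tau_h\delta_h\le\delta_h$, so

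$$
-ns\le\sum_{k\in N}[\boldsymbol A\boldsymbol\delta]_k=\sum_h\tau_h\delta_h\le\mathbf 1^\top\boldsymbol\delta. \qquad∎
$$
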